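# The Maximum Bias of the k-step Spatial Sign Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** The k-step Sign Covariance Matrix, centred at the spatial median, is known to have a 50% breakdown point for every fixed $k$. This says that its bias is finite, but not how large it can be. We bound the bias, measured by the condition number, for all $k$ at once. Let $p$ be the dimension, $\varepsilon<1/2$ the fraction of outliers, and $\rho=(p-1)\varepsilon/(1-\varepsilon)$. At every distribution giving no mass to hyperplanes, the $k$th root of the maximum bias tends to $\max(1,\rho)$. A finite sample version strengthens the known breakdown result. For known location, we obtain the exact maximum bias curve at spherical and at bivariate elliptical distributions. With the spatial median, at the standard normal distribution in sufficiently high dimension, the curve equals $\frac{1-\varepsilon}{1-2\varepsilon}(1+\rho+\dots+\rho^{k+1})$ up to a relative error $O(1/p)$, uniformly in $k$ and $\varepsilon$.

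**Keywords** Breakdown point · Condition number · Maximum bias curve · Spatial signs · Tyler's M-estimator

## 1 Introduction

Let $P$ be a distribution on $\mathbb R^p$, with $p\ge2$, and let $\mu$ be a location. The spatial sign of $X\sim P$ is $U=(X-\mu)/\|X-\mu\|$, with $U=0$ if $X=\mu$. The *k-step Sign Covariance Matrix* (k-step SCM) of Croux, Dehon and Yadine (2010) is given by $\Sigma_{-1}=I_p$ and

$$\Sigma_k(P)=E_P\left[\frac{UU^t}{U^t\Sigma_{k-1}^{-1}(P)U}\right],\qquad k\ge0,\tag{1}$$

where $0/0=0$. Unless stated otherwise, $\mu$ is the spatial median, which minimizes $E_P[\|X-\mu\|-\|X\|]$. Taking for $P$ the empirical distribution of a sample yields the estimator $\hat\Sigma_k$. The case $k=0$ is the ordinary SCM, and (1) is the algorithm for the M-estimator of Tyler (1987), stopped early.

The main result of Croux et al (2010) is that $\hat\Sigma_k$ has breakdown point $\lfloor(n+1)/2\rfloor/n$ for every $k$, provided no hyperplane contains more than half of the $n$ observations. In contrast, Tyler's estimator has breakdown point at most $1/p$ (Dümbgen and Tyler 2005). Neither result says what happens to the bias as the steps accumulate, and Croux et al (2010) leave the maximum bias curve as an open question.

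Later work obtained high breakdown points for other relatives of the SCM (Raymaekers and Rousseeuw 2019, Tyler and Yi 2020). The closest results on bias are those of Adrover (1998), who showed that Tyler's estimator has minimax bias among M-estimators when the location is known, and of Rousseeuw and Croux (1994), who found that the bias of univariate k-step M-estimators can grow with $k$. For a fixed data set concentrated on a subspace, the degeneration of Tyler's iteration is described by Zhang (2016), Lerman and Zhang (2026) and Holmes (2026); see Hirai and Sakabe (2024) for related scaling problems. These papers follow one data set as $k\to\infty$. A maximum bias requires control of all contaminations at each finite $k$, including those that depend on $k$ and move the location. We know of no earlier result of this kind for (1).

Write $\lambda_1(V)\ge\dots\ge\lambda_p(V)$ for the eigenvalues of a symmetric matrix $V$, and $\kappa(V)=\lambda_1(V)/\lambda_p(V)$ for its condition number. Our results are expressed through

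$$\rho(\varepsilon)=\frac{(p-1)\varepsilon}{1-\varepsilon},\qquad S_k(\rho)=1+\rho+\dots+\rho^{k+1}.\tag{2}$$

Note that $\rho(\varepsilon)>1$ exactly when $\varepsilon>1/p$. In the terminology of Lerman and Zhang (2026), $\rho(\varepsilon)$ is the dimension-scaled signal-to-noise ratio of a line carrying mass $\varepsilon$.

A first contribution is to replace the breakdown theorem by upper and lower bounds on the bias that hold for all $k$, with a constant not depending on $k$. At distributions giving no mass to hyperplanes, these bounds identify $\max(1,\rho(\varepsilon))$ as the exact asymptotic growth factor per step, for $\varepsilon<1/2$. A second contribution is the maximum bias curve itself. We find it exactly for known location at spherical and bivariate elliptical models. For the spatial median we find it up to a factor $1+O(1/p)$ at the standard normal model.

Section 2 contains the distribution-free bounds and Section 3 the maximum bias curves. Section 4 gives numerical values, and Section 5 discusses the conclusions and what remains open. All proofs are in the Appendix.

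## 2 Breakdown point and number of steps

In this section we quantify the resistance of the k-step SCM without assuming ellipticity. We write $A\preceq B$ if $B-A$ is positive semidefinite. The first result holds for any choice of location.

**Proposition 1** *Let $0<\alpha<1$ and $0<\delta\le1$.*

*(a) Suppose that $P(|v^tU|\ge\delta)\ge1-\alpha$ for every unit vector $v$. Then, for every $k\ge0$,*

$$\delta^2\Big(\frac{1-\alpha}{p}\Big)^{k+1}I_p\preceq\Sigma_k\preceq I_p\qquad\text{and}\qquad\kappa(\Sigma_k)\le p\,\delta^{-4}S_k(\rho(\alpha)).$$

*(b) Suppose that $\Sigma_0$ is positive definite and that $P(U=\pm v)\ge\alpha$ for some unit vector $v$. Then $\kappa(\Sigma_k)\ge\rho(\alpha)^{k+1}$ for every $k\ge0$.*

Part (b) is an elementary quantitative form of the subspace recovery phenomenon of Zhang (2016). Part (a) gives an upper bound with the same base, and $\delta$ enters only through a factor that is not raised to the power $k$.

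The proof of (a) follows the product of $\lambda_1(\Sigma_k)$ and a geometric mean of squared Mahalanobis distances. The logarithm of such a mean is familiar from the majorization argument for Tyler's algorithm (Wiesel 2012). We combine it with the inequality

$$\lambda_1(V)\operatorname{tr}(V^{-1}H)\le(p-1)\lambda_1(V)+\lambda_1(H),\tag{3}$$

valid for positive definite $V$ and $0\preceq H\preceq V$. To verify (3), compute the trace in an eigenbasis of $V$. Every term is at most one, and the first is at most $\lambda_1(H)/\lambda_1(V)$.

For a sample $\mathcal X$ of size $n$, let $B_k(m,\mathcal X)$ be the supremum of $\kappa(\hat\Sigma_k(\mathcal X'))$ over all samples $\mathcal X'$ obtained by replacing $m$ observations.

**Proposition 2** *Suppose that no hyperplane contains more than $h$ points of $\mathcal X$. There is a constant $C$, depending only on $\mathcal X$, such that for all $1\le m<\min(n/2,\,n-h)$ and all $k\ge0$*

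$$\rho\Big(\frac mn\Big)^{k+1}\le B_k(m,\mathcal X)\le C\,S_k\Big(\rho\Big(\frac{m+h}{n}\Big)\Big).\tag{4}$$

*Moreover, all eigenvalues of $\hat\Sigma_k(\mathcal X')$ lie between $C^{-1}\big((n-m-h)/(np)\big)^{k+1}$ and $1$.*

For $h\le\lfloor n/2\rfloor$, every $m<\lfloor(n+1)/2\rfloor$ is covered, so Proposition 2 contains the resistance statement of Croux et al (2010). For samples in general position $h=p$, and the two bases in (4) agree as $n\to\infty$.

The next lemma describes one step at a contaminated distribution. For a random vector $Y$ with $E|\log\|Y\||<\infty$ and a positive definite $V$, put

$$G(V)=E\left[\frac{YY^t}{Y^tV^{-1}Y}\right],\qquad g(V)=\exp E[\log Y^tV^{-1}Y],\qquad R(V)=g(V)\lambda_1(V).$$

Let $Y$ be $X-\mu$, or its sign, with $X\sim F$. Since $yy^t\preceq(y^tV^{-1}y)V$, a step of (1) at $(1-\varepsilon)F+\varepsilon Q$ maps $V$ to

$$V'=(1-\varepsilon)G(V)+\varepsilon K,\qquad 0\preceq K\preceq V.\tag{5}$$

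**Lemma 1** *Let $V'$ be a positive definite matrix of the form (5), and put $T=\rho(\varepsilon)R(V)+p\,g(V)\lambda_1(G(V))$. Then*

$$R(V')\le T\qquad\text{and}\qquad\lambda_1(V')\le\frac{(1-\varepsilon)T}{(p-1)g(V)}.$$

At the population level we consider

$$B_k(\varepsilon,F)=\sup_Q\kappa\big(\Sigma_k((1-\varepsilon)F+\varepsilon Q)\big),$$

where $Q$ ranges over all distributions and the spatial median is also computed from the contaminated distribution. Measuring the bias relative to a fixed target $\Sigma$ would change $B_k$ by at most a factor $\kappa(\Sigma)$.

**Proposition 3** *Let $F$ give probability zero to every hyperplane, let $0<\varepsilon<1/2$, and write $\rho=\rho(\varepsilon)$.*

*(a) We have $B_k(\varepsilon,F)\ge\rho^{k+1}$ for all $k$, and*

$$\lim_{k\to\infty}B_k(\varepsilon,F)^{1/k}=\max(1,\rho).$$

*If $\varepsilon<1/p$, then $\sup_kB_k(\varepsilon,F)<\infty$.*

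*(b) Let $\mathcal X_n$ be the first $n$ terms of an i.i.d. sequence from $F$. If $m_n/n\to\varepsilon$ and $k_n\to\infty$, then almost surely $B_{k_n}(m_n,\mathcal X_n)^{1/k_n}\to\max(1,\rho)$. If $\varepsilon<1/p$, then almost surely $\limsup_n\sup_kB_k(m_n,\mathcal X_n)<\infty$.*

*(c) Suppose in addition that $E_F\|X\|^c<\infty$ for some $c>0$, and that the projections $v^tX$, for $\|v\|=1$, have uniformly bounded densities. If $\varepsilon>1/p$, then $B_k(\varepsilon,F)\le C\rho^{k+1}$ for all $k$, with $C$ depending only on $F$ and $\varepsilon$.*

The conditions of (c) hold at nonsingular normal and Student distributions. By (b), if the number of steps tends to infinity, however slowly, the bias remains bounded for $\varepsilon<1/p$ and diverges for $1/p<\varepsilon<1/2$. This happens although the finite sample breakdown point is about 50% for all large $n$. In the second range, $k_n\sim c\log n$ steps lead to a bias of $n^{c\log\rho+o(1)}$.

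## 3 Maximum bias curves

In this section we go beyond rates and compute the curves. Throughout, $e=\varepsilon/(1-\varepsilon)$ and $\rho=\rho(\varepsilon)=(p-1)e$.

### 3.1 Known location

Let $F$ be elliptical, with known centre $\mu$, nonsingular scatter matrix $\Sigma$ and no mass at $\mu$. Using this $\mu$ in (1), define

$$B_k^0(\varepsilon,F)=\sup_Q\kappa\big(\Sigma^{-1/2}\,\Sigma_k((1-\varepsilon)F+\varepsilon Q)\,\Sigma^{-1/2}\big).$$

This measure includes the error in shape that is already present without outliers. With $Z_1,\dots,Z_p$ independent standard normal, put

$$\varphi(r)=E\left[\frac{Z_1^2}{Z_1^2+r(Z_2^2+\dots+Z_p^2)}\right],\qquad\Psi(r)=(p-1)\,r\,\frac{\varphi(r)+e}{1-\varphi(r)}.$$

**Proposition 4** *Let $0\le\varepsilon<1$, and define $r_{-1}=\kappa(\Sigma)$ and $r_k=\Psi(r_{k-1})$. Assume that $p=2$ or that $p\,\varphi(\kappa(\Sigma))\ge1-\rho$. Then*

$$B_k^0(\varepsilon,F)\le r_k\qquad\text{for every }k\ge0.$$

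*If $\lambda_1(\Sigma)=\lambda_{p-1}(\Sigma)$, equality holds. It is attained, for all $k$ simultaneously, by a point mass away from $\mu$ on a principal axis belonging to $\lambda_p(\Sigma)$.*

The assumption holds for every $\Sigma$ when $\varepsilon\ge1/p$, and for every $\varepsilon$ when $F$ is spherical. In particular, the curve is exact at all spherical and all bivariate elliptical models. For $p=2$ one has $\varphi(r)=1/(1+\sqrt r)$, so that at $\Sigma=\operatorname{diag}(1,\gamma)$, with $0<\gamma\le1$,

$$r_{-1}=\frac1\gamma,\qquad r_k=\frac{\sqrt{r_{k-1}}+\varepsilon r_{k-1}}{1-\varepsilon}.\tag{6}$$

For $\varepsilon<1/2$ this sequence converges monotonically to $(1-2\varepsilon)^{-2}$. Hence every additional step lowers the maximum bias if $\gamma<(1-2\varepsilon)^2$, and raises it if $\gamma>(1-2\varepsilon)^2$.

### 3.2 Calculus

When the location is estimated, the outliers also shift the centre, and we need $G(V)$ and $g(V)$ for $Y\sim N(\xi,I_p)$. Put

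$$b=\|\xi\|,\qquad\beta=1+b^2,\qquad W=I_p+\xi\xi^t,\qquad A=V^{-1},\qquad q=Y^tAY,$$

and define

$$M=E[q]=\operatorname{tr}(WA),\qquad a=\lambda_1(A),\qquad s=\operatorname{tr}(A)/a,\qquad N=\lambda_1(W^{1/2}AW^{1/2}).$$

The number $s$ is the effective rank of $A$. With $C_\tau=(I_p+\tau A)^{-1}$, we have

$$w(\tau):=E[\exp(-\tau q/2)]=\det(C_\tau)^{1/2}\exp\big(-\xi^t(I_p-C_\tau)\xi/2\big).$$

Tilting the law of $Y$ by $\exp(-\tau q/2)$ gives $N(C_\tau\xi,C_\tau)$. Since $1/q=\frac12\int_0^\infty\exp(-\tau q/2)\,d\tau$, it follows that

$$G(V)=\frac12\int_0^\infty w(\tau)\,\big(C_\tau+C_\tau\xi\xi^tC_\tau\big)\,d\tau.\tag{7}$$

For $\xi=0$, representations of this type were used by Dürre, Tyler and Vogel (2016).

**Lemma 2** *Write $G=G(V)$ and $g=g(V)$. There are absolute constants $0<c_0\le1$ and $C_0$ such that:*

*(a) $\lambda_p(G)\ge1/(M+2a)$ and $G\succeq W/(3M)$;*

*(b) if $s>4$, then $E[1/q]\le1/(M-4a)$, $\ \lambda_1(G)\le\beta/(M-4a)$ and $g\ge M-4a$;*

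*(c) $c_0M\le g\le M\le(s+1)N$ and $a\le N$;*

*(d) $N\lambda_1(G)\le C_0\,\beta^{1/4}(N\lambda_1(V))^{3/4}$.*

### 3.3 Estimated location at the Gaussian distribution

We now return to the estimator centred at the spatial median.

**Proposition 5** *There are absolute constants $C$ and $p_0$ such that, for $F=N(0,I_p)$ and all $p\ge p_0$, $k\ge0$ and $0\le\varepsilon<1/2$,*

$$\left|\frac{B_k(\varepsilon,F)}{\Gamma_k}-1\right|\le\frac Cp,\qquad\text{where}\quad\Gamma_k=\frac{1-\varepsilon}{1-2\varepsilon}\,\big(1+\rho+\dots+\rho^{k+1}\big).\tag{8}$$

The error does not accumulate over the steps, and it remains controlled near $\varepsilon=1/p$ and $\varepsilon=1/2$. Formula (8) displays both known breakdown points. Its first factor has a pole at $1/2$, which comes from the spatial median. Its second factor is a geometric sum, which stays bounded in $k$ exactly when $\varepsilon<1/p$. At $\varepsilon=1/p$ the bias is $(k+2)(1+O(1/p))$. For fixed $k$ and $\varepsilon>0$, it grows like $p^{k+1}$ with the dimension.

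## 4 Numerical values

Table 1 evaluates (6) for the two bivariate models used in the simulations of Croux et al (2010). The steps help at the elongated model with 10% of outliers. They increase the maximum bias in the other three cases.

**Table 1** Maximum bias $B_k^0$ at a bivariate elliptical distribution with known location and $\Sigma=\operatorname{diag}(1,\gamma)$.

| $\gamma$ | $\varepsilon$ | SCM | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k\to\infty$ |
|---|---|---|---|---|---|---|---|
| 0.1 | 0.1 | 4.62 | 2.90 | 2.22 | 1.90 | 1.74 | 1.56 |
| 0.1 | 0.4 | 11.94 | 13.72 | 15.32 | 16.73 | 17.97 | 25.00 |
| 0.7 | 0.1 | 1.49 | 1.52 | 1.54 | 1.55 | 1.56 | 1.56 |
| 0.7 | 0.4 | 2.94 | 4.82 | 6.88 | 8.95 | 10.96 | 25.00 |

In higher dimensions the effect is much stronger. For $p=100$ and $\varepsilon=0.1$ we have $\rho=11$. By Proposition 3(a), outliers can then raise the condition number of the three-step SCM to at least $11^4=14641$.

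## 5 Conclusion

The 50% breakdown point of the k-step SCM and the low breakdown point of Tyler's estimator are two aspects of one bias curve. At distributions giving no mass to hyperplanes, the maximum bias stays bounded in $k$ for $\varepsilon<1/p$. For $1/p<\varepsilon<1/2$, it grows geometrically with base $(p-1)\varepsilon/(1-\varepsilon)$. This cost should be weighed against the gain in efficiency when choosing $k$.

Some questions remain open. With the spatial median we do not have an exact curve in fixed dimension, and we have not evaluated the constants of Proposition 5. For $p\ge3$, Proposition 4 is exact only under its stated conditions on $\Sigma$. We also did not study the bias of individual eigenvectors, or versions that update the location at each step.

## Appendix

**Proof of Proposition 1.** (a) Let $V$ be positive definite, with eigenvalues $\lambda_i$, and let $V'$ be the result of one step of (1). Then $(1-\alpha)\delta^2\lambda_pI_p\preceq V'\preceq V$. Hence all $\Sigma_k$ are positive definite and $\Sigma_k\preceq I_p$.

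Put $q_V=U^tV^{-1}U$ and $\bar q_V=\max(q_V,\delta^2/\lambda_p)$. Applying the assumption to the last eigenvector of $V$ gives $P(q_V\ge\delta^2/\lambda_p)\ge1-\alpha$. Define a trimmed geometric mean by

$$\log\bar g(V)=\max_\omega\frac{E[\omega\log\bar q_V]}{1-\alpha},$$

where $\omega$ ranges over functions with values in $[0,1]$ and $E[\omega]=1-\alpha$. The maximum is attained by a weight $\omega_V$ selecting the largest values of $q_V$. Thus $q_V=\bar q_V$ wherever $\omega_V>0$, and

$$\delta^2/\lambda_p\le\bar g(V)\le1/\lambda_p.\tag{9}$$

Let $H=E[\omega_{V'}UU^t/\bar q_V]$. Then $H\preceq V'$ and $\lambda_1(H)\le(1-\alpha)\lambda_p/\delta^2$. The weight $\omega_{V'}$ is admissible in the definition of $\bar g(V)$, so Jensen's inequality yields

$$\log\frac{\bar g(V')}{\bar g(V)}\le\frac{E[\omega_{V'}\log(q_{V'}/\bar q_V)]}{1-\alpha}\le\log\frac{\operatorname{tr}(V'^{-1}H)}{1-\alpha}.\tag{10}$$

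The trace is at most $p$, so $\bar g(\Sigma_k)\le(p/(1-\alpha))^{k+1}$. With (9), this gives the lower bound on $\Sigma_k$.

Next, splitting the expectation with the weights $1-\omega_V$ and $\omega_V$,

$$\lambda_1(V')\le E[\|U\|^2/q_V]\le\alpha\lambda_1+(1-\alpha)\lambda_p/\delta^2.$$

Combining this with (10), (3) and (9), we obtain

$$\bar g(V')\lambda_1(V')\le\frac{\bar g(V)}{1-\alpha}\big[(p-1)\lambda_1(V')+\lambda_1(H)\big]\le\rho(\alpha)\,\bar g(V)\lambda_1(V)+\frac p{\delta^2}.$$

Since $\bar g(I_p)\le1$, induction gives $\bar g(\Sigma_k)\lambda_1(\Sigma_k)\le p\delta^{-2}S_k(\rho(\alpha))$. Finally, $\kappa(V)\le\delta^{-2}\bar g(V)\lambda_1(V)$ by (9).

(b) As $\Sigma_k\succeq\lambda_p(\Sigma_{k-1})\Sigma_0$, all $\Sigma_k$ are positive definite. If $\Sigma_{k-1}\succeq c\,vv^t$, then $v^t\Sigma_{k-1}^{-1}v\le1/c$, so $\Sigma_k\succeq\alpha c\,vv^t$. Hence $\lambda_1(\Sigma_k)\ge\alpha^{k+1}$.

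Let the columns of $O$ be an orthonormal basis of $v^\perp$, and put $\Delta_k=O^t\Sigma_kO$. The Schur complement inequality $U^t\Sigma_{k-1}^{-1}U\ge(O^tU)^t\Delta_{k-1}^{-1}(O^tU)$ gives

$$\operatorname{tr}(\Delta_{k-1}^{-1}\Delta_k)\le P(O^tU\ne0)\le1-\alpha.$$

By the arithmetic-geometric mean inequality, $\det(\Delta_k)^{1/(p-1)}$ is multiplied by at most $(1-\alpha)/(p-1)$ at each step. Therefore $\lambda_p(\Sigma_k)\le((1-\alpha)/(p-1))^{k+1}$, and the result follows. □

**Proof of Proposition 2.** We first recall the bound behind the breakdown point of the spatial median (Lopuhaä and Rousseeuw 1991). If $\pi=P(\|X\|\le r)>1/2$, then

$$E_P[\|X-\mu\|-\|X\|]\ge\pi(\|\mu\|-2r)-(1-\pi)\|\mu\|.$$

The left side is nonpositive at the median, which therefore satisfies

$$\|\mu\|\le2r/(2\pi-1).\tag{11}$$

Take for $r$ the largest norm in $\mathcal X$. For $m<n/2$, the median of any $\mathcal X'$ has norm at most $2nr$.

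Each of the finitely many sets of $h+1$ observations has positive width. So there is a $d>0$ such that every slab $\{x:|v^tx-c|<d\}$, with $\|v\|=1$, contains at most $h$ points of $\mathcal X$. For every unit $v$, at least $n-m-h$ retained observations then satisfy

$$|v^tU|\ge\delta:=\min\big(1,\,d/((2n+1)r)\big).$$

Proposition 1(a), with $\alpha=(m+h)/n$, gives the upper bound in (4) and the bounds on the eigenvalues.

For the lower bound, place all $m$ outliers at one point of norm larger than $2nr$. This point differs from the median, so the outliers share one nonzero sign. Proposition 1(b) applies with $\alpha=m/n$. □

**Proof of Lemma 1.** Write $G=G(V)$ and $g=g(V)$. From (5), $\lambda_1(V')\le\varepsilon\lambda_1(V)+(1-\varepsilon)\lambda_1(G)$, so

$$\frac{(p-1)g\lambda_1(V')}{1-\varepsilon}\le\rho(\varepsilon)R(V)+(p-1)g\lambda_1(G)=T-g\lambda_1(G).$$

This proves the second claim. Jensen's inequality gives $g(V')\le g\operatorname{tr}(V'^{-1}G)$. Applying (3) to $(1-\varepsilon)G\preceq V'$, we get

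$$R(V')\le\frac{(p-1)g\lambda_1(V')}{1-\varepsilon}+g\lambda_1(G)\le T.\qquad\square$$

**Proof of Proposition 3.** (a) Fix $\eta>0$ with $\varepsilon+5\eta<1/2$, and choose $r$ with $F(\|X\|>r)\le\eta$. There is a $d>0$ such that all slabs of half-width $d$ have probability at most $\eta$. Otherwise, by tightness, a sequence of shrinking slabs of probability above $\eta$ would have a subsequence converging to a hyperplane of probability at least $\eta$.

By (11), the medians of all contaminated distributions have norm at most some constant $L$. Proposition 1(a) thus applies to all of them, with $\alpha=\varepsilon+2\eta$ and $\delta=\min(1,d/(r+L))$. Hence

$$B_k(\varepsilon,F)\le p\delta^{-4}S_k(\rho(\varepsilon+2\eta)).$$

A point mass of norm larger than $L$ gives $B_k\ge\rho^{k+1}$ by Proposition 1(b), and trivially $B_k\ge1$. Letting $k\to\infty$ and then $\eta\to0$ proves the limit. If $\varepsilon<1/p$, take $\eta$ with $\varepsilon+2\eta<1/p$ to get boundedness.

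(b) Almost surely, the empirical distribution converges to $F$ uniformly over half-spaces (Vapnik and Chervonenkis 1971), hence uniformly over slabs. With $r$ and $d$ as above, for all large $n$ it therefore gives mass at most $2\eta$ to each slab of half-width $d$, and at most $2\eta$ to $\{\|x\|>r\}$. The argument of (a) applies to every corrupted sample, with $\alpha=\varepsilon+5\eta$ and a $\delta$ not depending on $n$. The lower bound is $\rho(m_n/n)^{k_n+1}$. Conclude by letting $\eta\to0$ along a sequence.

(c) Let $Y$ be the sign of $X-\mu$, with $X\sim F$, and fix $0<\nu<\min(1,c)/4$. By the Cauchy–Schwarz inequality,

$$E|v^tY|^{-2\nu}\le\big(E\|X-\mu\|^{4\nu}\,E|v^t(X-\mu)|^{-4\nu}\big)^{1/2}\le C',$$

uniformly over unit $v$ and $\|\mu\|\le L$.

Let $V$ have eigenvalues $\lambda_i$ and last eigenvector $v$. Then $\max(1/\lambda_1,(v^tY)^2/\lambda_p)\le Y^tV^{-1}Y\le1/\lambda_p$. It follows that

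$$\lambda_1(G(V))\le C'\lambda_1^{1-\nu}\lambda_p^{\nu},\qquad C'^{-1/\nu}\le\lambda_p\,g(V)\le1.$$

In particular $\kappa(V)\le C'^{1/\nu}R(V)$. Lemma 1 now gives $R(\Sigma_k)\le x_k$, where $x_{-1}=1$ and $x_k=\rho x_{k-1}+C''x_{k-1}^{1-\nu}$, with $C''$ not depending on $Q$. Since $x_{k-1}\ge\rho^k$, we have $x_k/x_{k-1}\le\rho(1+C''\rho^{-\nu k})$. The product of the factors in brackets converges because $\rho>1$. □

**Proof of Lemma 2.** (a) Jensen's inequality gives $w(\tau)\ge\exp(-\tau M/2)$, and $C_\tau\succeq\exp(-\tau a)I_p$. The first claim follows from (7).

For a unit $v$, Cauchy–Schwarz gives $v^tGv\ge(E|v^tY|)^2/M$. As $E|v^tY|\ge\max(\sqrt{2/\pi},|v^t\xi|)$, we have $v^tWv=1+(v^t\xi)^2\le3(E|v^tY|)^2$. This proves the second claim.

(b) By homogeneity, assume $a=1$. Each eigenvalue $a_i\le1$ of $A$ satisfies

$$\log(1+\tau a_i)\ge a_i\log(1+\tau),\qquad\frac{\tau a_i}{1+\tau a_i}\ge\frac{a_i\tau}{1+\tau}.$$

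Since $\xi^tA\xi=M-s$, this gives

$$w(\tau)\le(1+\tau)^{-s/2}\exp\Big(-\frac{(M-s)\tau}{2(1+\tau)}\Big).$$

Substituting $x=\tau/(1+\tau)$ and using $1-x\le\exp(-x)$,

$$E[1/q]=\frac12\int_0^\infty w(\tau)\,d\tau\le\frac12\int_0^1(1-x)^{s/2-2}\exp\Big(-\frac{(M-s)x}2\Big)dx\le\frac1{M-4}.$$

By (7), $\lambda_1(G)\le\beta E[1/q]$. By Jensen's inequality, $g\ge1/E[1/q]$.

(c) Jensen's inequality gives $g\le M$. The number $N$ is also the largest eigenvalue of $A^{1/2}WA^{1/2}=A+A^{1/2}\xi\xi^tA^{1/2}$. So $a\le N$ and $\xi^tA\xi\le N$, whence $M\le(s+1)N$.

Diagonalizing $W^{1/2}AW^{1/2}$, write $q=\sum_i\nu_i\zeta_i^2$. Here $\nu_1=N$, $\sum_i\nu_i=M$, and each $\zeta_i$ is normal with $E\zeta_i^2=1$. Such a variable has variance at least $1/2$, or mean at least $1/\sqrt2$ in absolute value. In both cases its density on $[-1/2,1/2]$ is bounded by an absolute constant. Thus $E|\zeta_i|^{-2/3}\le K_0$ for an absolute constant $K_0\ge1$, and $E\log\zeta_i^2\ge-3\log K_0$. By concavity, $\log(q/M)\ge\sum_i(\nu_i/M)\log\zeta_i^2$. Hence $g\ge K_0^{-3}M$.

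(d) For a unit $v$,

$$\frac{(v^tY)^2}q\le\min\Big(\lambda_1(V),\frac{(v^tY)^2}{N\zeta_1^2}\Big)\le\lambda_1(V)^{3/4}N^{-1/4}|v^tY|^{1/2}|\zeta_1|^{-1/2}.$$

By Hölder's inequality with exponents $4$ and $4/3$, the product of the last two factors has expectation at most $\beta^{1/4}K_0^{3/4}$. □

**Proof of Proposition 4.** The matrices $V_k=\Sigma^{-1/2}\Sigma_k\Sigma^{-1/2}$ follow recursion (1) for the data $\Sigma^{-1/2}(X-\mu)$, started at $V_{-1}=\Sigma^{-1}$. Under $F$ these data have uniformly distributed signs. So each step has the form (5) with $Y\sim N(0,I_p)$.

For $V_r=\operatorname{diag}(r,1,\dots,1)$, with $r\ge1$, the matrix $G(V_r)$ is diagonal. Its first entry is $r\varphi(r)$, and the others equal $(1-\varphi(r))/(p-1)$. A point mass on the first axis adds $\varepsilon r$ to the first diagonal entry in (5). It therefore maps $V_r$ to a multiple of $V_{\Psi(r)}$, and $\Psi(r)\ge1$ by (7). If $\lambda_1(\Sigma)=\lambda_{p-1}(\Sigma)$, then $V_{-1}$ is a multiple of $V_{\kappa(\Sigma)}$ in a suitable basis, and the value $r_k$ is attained.

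It remains to prove the upper bound. For $p=2$, any $V$ is a multiple of $V_{\kappa(V)}$ in a suitable basis, and (5) gives $\kappa(V')\le\Psi(\kappa(V))$. By (6), $\Psi$ is increasing, which settles this case.

For general $p$, we claim that

$$\kappa(V)\le r\ \text{ and }\ \Psi(r)\ge r\quad\Longrightarrow\quad\kappa(V')\le\Psi(r).\tag{12}$$

Scale $V$ so that $\lambda_1=r$; then all its eigenvalues satisfy $\lambda_i\ge1$. By (7), the eigenvalues of $G(V)$ are

$$\frac12\int_0^\infty w_V(\tau)\frac{\lambda_i}{\lambda_i+\tau}\,d\tau,\qquad w_V(\tau)=\prod_j(1+\tau/\lambda_j)^{-1/2}.$$

Using (5) and $\lambda_p\ge1$,

$$\frac{\lambda_1(V')-\Psi(r)\lambda_p(V')}{1-\varepsilon}\le er-\frac12\int_0^\infty w_V(\tau)\left[\frac{\Psi(r)}{1+\tau}-\frac r{r+\tau}\right]d\tau.$$

The bracket is nonnegative because $\Psi(r)\ge r\ge1$. Moreover $w_V\ge w_{V_r}$. The right side is therefore at most its value at $V=V_r$, which is zero by the definition of $\Psi$. This proves (12).

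The condition $\Psi(r)\ge r$ is equivalent to $p\varphi(r)\ge1-\rho$. As $\varphi$ is continuous and decreasing, with $\varphi(1)=1/p$, it defines a set $J$ which is either $[1,\infty)$ or an interval $[1,r^*]$ with $\Psi(r^*)=r^*$. In the latter case, apply (12) at $r^*$ to $V_r$ and the point mass above. This shows $\Psi(r)\le r^*$ for $r\in J$. So in both cases $\Psi$ maps $J$ into itself. By assumption $r_{-1}\in J$, and (12) gives $\kappa(V_k)\le r_k$ by induction. □

**Proof of Proposition 5.** Note that $\Gamma_k=S_k(\rho)/(1-e)$. We assume $p\ge8$, and take $Y=X-\mu\sim N(\xi,I_p)$ with $\xi=-\mu$.

*Bias of the location.* Let $\chi_d^2$ be noncentral chi-squared, with $d$ degrees of freedom and noncentrality $b^2$, and put $J_d=E[\chi_d^{-2}]$. By Jensen's inequality and Lemma 2(b),

$$\frac1{d+b^2}\le J_d\le\frac1{d+b^2-4}\qquad(d>4).\tag{13}$$

For $A=I_p$, each factor $(1+\tau)^{-1}$ multiplying $w(\tau)$ adds two degrees of freedom. The tilting argument of Section 3.2, with $1/\|Y\|=(2\pi)^{-1/2}\int_0^\infty\tau^{-1/2}\exp(-\tau\|Y\|^2/2)\,d\tau$, therefore gives

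$$E[Y/\|Y\|]=\xi\,E[\chi_{p+2}^{-1}],\qquad G(I_p)=J_{p+2}I_p+J_{p+4}\,\xi\xi^t.\tag{14}$$

By Jensen's inequality and (13), the function $f(b)=\|E[Y/\|Y\|]\|$ satisfies

$$\frac{b^2}{p+2+b^2}\le f(b)^2\le\frac{b^2}{p-2+b^2}.\tag{15}$$

The contribution of $Q$ to the objective function of the median is $\varepsilon$-Lipschitz. The contribution of $F$ has a gradient of norm $(1-\varepsilon)f(b)$. Hence $f(b)\le e$ at the median, and for every $Q$

$$b^2\le e^2(p+2+b^2).\tag{16}$$

*Lower bound.* By continuity and (15), there is a $b$ with $f(b)=e$, and it satisfies $b^2/(p-2+b^2)\ge e^2$. Let $v_1$ be the first coordinate vector and $Q$ the point mass at $(b+1)v_1$. The gradient of the objective function vanishes at $bv_1$, so this is the median.

By symmetry, $\Sigma_k$ is a multiple of $\operatorname{diag}(r_k,1,\dots,1)$, where now $r_{-1}=1$ and

$$r_k=\frac{er_{k-1}+G_{11}}{G_{22}},\qquad G=G(\operatorname{diag}(r_{k-1},1,\dots,1)).$$

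For $r_{k-1}\ge1$, formula (7) gives $G_{11}\ge G_{22}$. The identity $G_{11}/r_{k-1}+(p-1)G_{22}=1$ gives $G_{22}\le1/(p-1)$. Thus $r_k\ge\rho r_{k-1}+1$.

For the initial step, (14) and (13) yield

$$r_0\ge1+(p-2+b^2)\Big(e+\frac{b^2}{p+4+b^2}\Big)\ge1+\frac{p-2}{1-e^2}\cdot\frac{p-2}{p+4}\,(e+e^2)=1+\frac{c_p\,\rho}{1-e},$$

where $c_p=(p-2)^2/((p-1)(p+4))$. Therefore

$$r_k\ge c_p\Big(\sum_{j=0}^k\rho^j+\frac{\rho^{k+1}}{1-e}\Big)=c_p\Big(\Gamma_k-\frac1{(p-1)(1-e)}\sum_{j=1}^{k+1}\rho^j\Big)\ge c_p\,\frac{p-2}{p-1}\,\Gamma_k.$$

This is the lower bound in (8).

*A comparison sequence.* Now let $Q$ be arbitrary, and let $b$ be the norm of the corresponding median. Define

$$\ell_{-1}=1+b^2/p,\qquad\ell_k=\rho\ell_{k-1}+\beta.$$

This sequence is nondecreasing, since $\ell_0\ge\ell_{-1}$. By (16), $b^2\le(p+2)e^2/(1-e^2)$. Hence

$$\ell_k\le\frac{p+2}{p-1}\left[\frac{\rho^{k+1}}{1-e^2}+\Big(1+\frac{\rho e}{1-e^2}\Big)\sum_{j=0}^k\rho^j\right]\le\frac{p+2}{p-1}\,\Gamma_k,$$

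because every power of $\rho$ in the bracket has coefficient at most $1/(1-e)$. It thus suffices to show that $\kappa(\Sigma_k)\le(1+O(1/p))\ell_k$, with an absolute implied constant. We also record that, by (16) and $e=\rho/(p-1)$,

$$b^2\le3\rho^2\ell_{-1}/p\le3\ell_1/p.\tag{17}$$

*Upper bound.* An index $k$ on $G,g,R,M,a,s,N$ means that they are evaluated at $V=\Sigma_k$. Put

$$D_k=g_k\lambda_1(G_k),\qquad T_{k+1}=\rho R_k+pD_k,\qquad x_k=N_k\lambda_1(\Sigma_k).$$

Lemma 1 gives $R_{k+1}\le T_{k+1}$ and an upper bound on $\lambda_1(\Sigma_{k+1})$. We combine the latter with $\Sigma_{k+1}\succeq(1-\varepsilon)G_k$ and the two parts of Lemma 2(a), the second of which gives $N_{k+1}\le3M_k/(1-\varepsilon)$. Using also Lemma 2(c), we obtain

$$\kappa(\Sigma_{k+1})\le\frac{T_{k+1}}{p-1}\cdot\frac{M_k+2a_k}{g_k},\tag{18}$$

$$\kappa(\Sigma_{k+1})\le x_{k+1}\le\frac{3\,T_{k+1}}{c_0(p-1)}.\tag{19}$$

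Let $0<\theta<1$ be an absolute constant to be fixed below. Assume $p\ge p_0:=8/\theta$, and put $\Lambda=1+8/(\theta p)\le2$. We prove by induction that, for all $k\ge0$,

$$T_k\le\Lambda p\,\ell_k,\tag{20}$$

and obtain the bound on $\kappa(\Sigma_k)$ along the way. In the step from $k$ to $k+1$ we may use $R_k\le\Lambda p\ell_k$. This also holds for $k=-1$, since $R_{-1}\le M_{-1}=p\ell_{-1}$.

*Case 1: $s_k\ge\theta p$.* This case includes $k=-1$, as $s_{-1}=p$. Since $M_k\ge s_ka_k$ and $s_k\ge8$, Lemma 2(b) gives

$$D_k\le\frac\beta{1-4/s_k}\le\Lambda\beta.$$

So $T_{k+1}\le\Lambda p(\rho\ell_k+\beta)=\Lambda p\ell_{k+1}$. By (18) and Lemma 2(b),

$$\kappa(\Sigma_{k+1})\le\frac{\Lambda p}{p-1}\cdot\frac{1+2/s_k}{1-4/s_k}\,\ell_{k+1}\le\frac{\Lambda^3p}{p-1}\,\ell_{k+1}.$$

*Case 2: $s_k<\theta p$.* Now $k\ge0$, and (19) and (20) give $\kappa(\Sigma_k)\le x_k\le C_1\ell_k$, with $C_1=12/c_0$. By Lemma 2(c),

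$$R_k\le(s_k+1)x_k\le2C_1\theta p\,\ell_k.$$

On the other hand, $\theta p>s_k\ge p/\kappa(\Sigma_k)$, so $1\le C_1\theta\ell_k$. Together with (17) and $3/p\le\theta$, this gives

$$\beta\le(C_1+1)\,\theta\,\ell_{k+1}.$$

If $s_k\ge8$, then $D_k\le2\beta$ by Lemma 2(b). If $s_k<8$, then Lemma 2(c) and (d) give

$$D_k\le9N_k\lambda_1(G_k)\le9C_0\beta^{1/4}(C_1\ell_{k+1})^{3/4}.$$

In both situations, since $\rho\ell_k\le\ell_{k+1}$, we obtain

$$T_{k+1}\le C_2\,\theta^{1/4}p\,\ell_{k+1},$$

where $C_2$ is an absolute constant not depending on $\theta$. Fix $\theta$ such that $C_2\theta^{1/4}\le c_0/6$. Then (20) holds at $k+1$, and (19) gives $\kappa(\Sigma_{k+1})\le\ell_{k+1}$.

In both cases $\kappa(\Sigma_{k+1})\le\Lambda^3p\,\ell_{k+1}/(p-1)$. As $\Lambda=1+O(1/p)$, this completes the proof. □
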